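# Approximating Local Minimizers of Convex Programs with Affine Complementarity Constraints in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized elastic method for minimizing a convex Lipschitz function over a compact convex set subject to affine complementarity constraints. The linear part of the objective and the constant terms of the complementarity constraints carry independent uniform perturbations of size $\sigma$. With probability at least $1-\delta$, the method returns a point within distance $\epsilon$ of an exact local minimizer of an $\ell_1$-penalty function of the perturbed problem. The number of convex subproblems is polynomial in the dimensions, the bounds on the data, the penalty parameter, $1/\sigma$, $1/\delta$ and $1/\epsilon$. No constraint qualification is assumed. The minimizer is either a strongly stationary local solution or an infeasible point that is approximately stationary for the infeasibility measure. For linear and convex quadratic programs over a polytope, the running time is polynomial in the same quantities and the input length. Without the perturbation, the same task is NP-hard.

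*Mathematics Subject Classification:* 90C33, 90C26, 90C60, 68W20

## 1. Introduction

Our subject is the problem

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\ \min\{F_1(x),F_2(x)\}=0, \tag{MPCC}$$

in which $f$ is convex, $C\subset\mathbb R^n$ is compact and convex, and $F_1,F_2:\mathbb R^n\to\mathbb R^p$ are affine. The set $C$ carries the ordinary equality and inequality constraints. This class contains all linear and convex quadratic programs with linear complementarity constraints and bounded variables.

Coulibaly and Orban (2009) apply an interior-point method to an elastic $\ell_1$-penalty formulation of such problems and of their nonlinear counterparts. They distinguish three outcomes: a strongly stationary point, a stationary point of the infeasibility measure, and a degenerate feasible point reached with a diverging penalty parameter. They report that in practice the last is usually a solution too. One would like a method for which this is guaranteed at polynomial cost.

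The obstacle is combinatorial. Up to $2^p$ branches meet at a degenerate point, and a descent direction may be hidden in any one of them. Even approximating a local minimizer to constant accuracy is NP-hard (Theorem 5.2). The customary answer is that degeneracy disappears under a generic perturbation. This does not yield an algorithm, because a perturbed problem may still have many nearly degenerate points, and a descent method may be drawn to them.

We show that a random perturbation nevertheless suffices. Perturb the linear part of $f$ and the constant terms of $F_1$ and $F_2$ uniformly by at most $\sigma$. Theorem 4.1 gives a method that, with probability at least $1-\delta$, stops within distance $\epsilon$ of an *exact local minimizer* of an $\ell_1$-penalty function. It solves a number of convex subproblems that is polynomial in the dimensions, the bounds on the data, the penalty parameter, $1/\sigma$, $1/\delta$ and $1/\epsilon$. Only two outcomes remain:

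1. The minimizer is a strongly stationary local solution, and the merit function of Coulibaly and Orban has a local minimizer there for a polynomially bounded penalty parameter.
2. The minimizer is infeasible and approximately stationary for the infeasibility measure.

The method does not verify local optimality, and it makes no attempt to avoid nearly degenerate points. It finds a point that is close to a local minimizer of a simpler problem, from which some nearly active constraints have been deleted. A small translation of the data, along directions from a fixed finite list, turns that minimizer into one of the full problem. A volume argument then shows that these translated instances cover almost all instances. Hence the given instance has a local minimizer nearby, although the method never computes it.

In §2 we define the penalty function and prove the deterministic part of the argument. The algorithm is stated in §3 and the main theorem is proved in §4. Bit complexity and worst-case hardness are the subject of §5, and §6 discusses the limits of the result.

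### 1.1. Related Research

Stationarity concepts for (MPCC) are described by Scheel and Scholtes (2000). Fukushima and Tseng (2002) and Anitescu et al. (2007) obtain strong forms of stationarity under linear independence conditions. Jia et al. (2023) reach M-stationary points under much weaker assumptions, but such points may admit descent directions. Descent directions are excluded by Nurkanović and Leyffer (2025), who use subproblems with complementarity constraints, and by Hu et al. (2026), who sample branches. We know of no earlier polynomial bound for approaching a local minimizer of (MPCC) without a constraint qualification.

Worst-case hardness of local optimization goes back to Murty and Kabadi (1987). It was extended to approximation in distance by Ahmadi and Zhang (2022) for quadratic programs and by Prokopyev and Ralphs (2024) for bilevel linear programs. Theorem 5.2 is a variant of these results.

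Tilts and shifts are the perturbations used in the genericity theorems of Spingarn and Rockafellar (1979) and Scholtes and Stöhr (2001). Those theorems are qualitative, and Bolte et al. (2018) show that a polynomial program can have exponentially many singular perturbations. Smoothed analysis is due to Spielman and Teng (2004). It has been applied to condition numbers of linear programs (Dunagan et al., 2011), to binary programs (Beier and Vöcking, 2006) and to convex minimization (Cortild and Cartis, 2026).

Three of our ingredients have precedents. The switching rule of §2 is a primal, approximate form of the max–min argument by which Harder (2021) constructs M-multipliers. Lemma 1.1 resembles the coordinatewise covering arguments behind Solyanik estimates (Hagelstein and Parissis, 2014). Lemma 1.2 is related to the isolation lemma of Mulmuley et al. (1987) and to the random-walk perturbations of Devroye et al. (2013).

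### 1.2. Notation

We stack $F_1$ and $F_2$ into $F:\mathbb R^n\to\mathbb R^{2p}$. From now on, $F_i$ is the $i$th component of $F$, and $i'$ is the other index of the pair containing $i$, called its *partner*. A *selection* $H$ contains exactly one index of each pair. A *switch* replaces one $i\in H$ by $i'$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and $e_i$ is a coordinate vector. The norm $\|\cdot\|$ is the $\ell_\infty$ norm. Minimizers, local or global, are always taken over $C$.

### 1.3. Assumptions and Basic Results

**Assumption 1.1.** *The set $C\subseteq[-1,1]^n$ is nonempty, compact and convex, and $p\ge1$. For some $L\ge1$, the function $f$ is convex and $L$-Lipschitz on $C$ with $|f|\le L$, and each $F_i$ is affine with $\|\nabla F_i\|_1\le L$ and $|F_i|\le L$ on $C$.*

**Assumption 1.2.** *The vector $(a,b)$ is uniformly distributed on $[-\sigma,\sigma]^{n+2p}$, where $0<\sigma\le1/2$.*

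With $s(x)=F(x)-b$, the perturbed problem is

$$\underset{x\in C}{\text{minimize}}\ f(x)-a^Tx\quad\text{subject to}\ \min\{s_i(x),s_{i'}(x)\}=0\ \text{ for each pair}. \tag{1.1}$$

The set $C$ is not perturbed, and its description may be arbitrarily degenerate.

**Definition 1.1.** *A feasible point $x^*$ of (1.1) is strongly stationary if it minimizes $f(x)-a^Tx-\lambda^Ts(x)$ for some $\lambda\in\mathbb R^{2p}$ such that $\lambda_i=0$ when $s_i(x^*)>0$, and $\lambda_i\ge0$ when $s_i(x^*)=s_{i'}(x^*)=0$.*

This is the usual notion when $f$ is differentiable and $C$ is a polytope.

Our first tool concerns a union of sets, each of which is pushed along its own subset of a fixed list of directions. The pushed sets still cover most of the union, however many sets there are.

**Lemma 1.1.** *Let $Q\subset\mathbb R^d$ be a cube of side $h$, let $v_1,\dots,v_m$ have norm at most $L$, and let $0<\alpha\le\tau\le h/(4dmL)$. For each $I\subseteq\{1,\dots,m\}$, let $G_I\subseteq Q$ be $\sigma$-compact. Define*

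$$G=\bigcup_IG_I,\qquad G'=\bigcup_I\Big(G_I+\sum_{i\in I}[\alpha,\tau]v_i\Big).$$

*Then $\operatorname{vol}(G\setminus G')\le2m(\alpha/\tau)\operatorname{vol}Q$.*

*Proof.* Define $G^j$ like $G'$, with the sum restricted to $i\le j$. Thus $G^0=G$ and $G^m=G'$. Let $D=G^{j-1}\setminus G^j$.

A point $y\in D$ comes from a set $I$ that contains $j$, since otherwise it would belong to $G^j$. Hence $y+tv_j$ lies in $G^j$, and so outside $D$, for all $t\in[\alpha,\tau]$. The translates $D+l\alpha v_j$, $l=0,\dots,\lfloor\tau/\alpha\rfloor$, are therefore pairwise disjoint. They lie in a cube of side $h+2m\tau L$, whose volume is at most $2\operatorname{vol}Q$. It follows that $\operatorname{vol}D\le2(\alpha/\tau)\operatorname{vol}Q$. Sum over $j$. □

Our second tool removes near ties from a local search. Consider states $z$, each with a position $x(z)\in[-1,1]^n$ and a cost $c(z)\in[-B,B]$, and put $E_a(z)=c(z)-a^Tx(z)$.

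A *descent rule* has a fixed initial state $z^{\rm in}$ and receives vectors $a^0,a^1,\dots$ one at a time. After receiving $a^k$, it produces a state $z^k$ and a set of states $N^k\ni z^k$, possibly at random. We require

$$E_{a^0}(z^0)\le E_{a^0}(z^{\rm in}),\qquad E_{a^{k+1}}(z^{k+1})\le E_{a^{k+1}}(z)\quad\text{for all }z\in N^k.$$

A *$(\rho,M)$-walk ending at $a$* is generated as follows. Draw $u$ uniformly from $\{0,\dots,M-1\}$, draw $\xi^1,\dots,\xi^u$ independently and uniformly from $\{-1,1\}^n$, and set

$$a^k=a-\rho(\xi^{k+1}+\dots+\xi^u),\qquad k=0,\dots,u.$$

**Lemma 1.2.** *Let a cube of side $w$ in $[-1,1]^n$ be divided into cubes of side $g$, and let $a$ be uniform on their centers. Let $r,\kappa,\delta\in(0,1]$ with $\kappa\le w$, and put $\zeta=\delta\kappa/(2n)$. Suppose that $\rho$ is a multiple of $g$ and that*

$$\rho^2M\le\zeta^2,\qquad \rho M\ge\frac{8B+12n}{\delta r}. \tag{1.2}$$

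*Feed a descent rule with a $(\rho,M)$-walk ending at $a$. With probability at least $1-3\delta$,*

1. *$E_a(z^u)\le E_a(z^{\rm in})+\kappa$, and*
2. *every $z\in N^u$ with $E_a(z)\le E_a(z^u)+\rho r/4$ satisfies $\|x(z)-x(z^u)\|<r$.*

*Proof.* Consider first the forward experiment in which $a^0$ is uniform on the centers, $a^{k+1}=a^k+\rho\xi^{k+1}$ for $k<M$, and $u$ is drawn independently. Here $\xi^{k+1}$ is independent of everything produced up to time $k$. Define the gain

$$\Delta^k=E_{a^{k+1}}(z^k)-E_{a^{k+1}}(z^{k+1})\ge0.$$

Then $E_{a^{k+1}}(z^{k+1})=E_{a^k}(z^k)-\rho\,x(z^k)^T\xi^{k+1}-\Delta^k$, and the middle term has mean zero. Therefore

$$\sum_{k<M}\mathbb E\Delta^k\le2B+\mathbb E\|a^0\|_1+\mathbb E\|a^M\|_1\le2B+3n.$$

Call $k$ *ambiguous* if some $z\in N^k$ has $E_{a^k}(z)\le E_{a^k}(z^k)+\rho r/4$ and $\|v\|\ge r$, where $v=x(z)-x(z^k)$. In that case $\Delta^k\ge\rho(v^T\xi^{k+1})^+-\rho r/4$. Since $\mathbb E(v^T\xi)^+\ge\|v\|/2$, the conditional mean of $\Delta^k$ is at least $\rho r/4$. The expected number of ambiguous times is thus at most $(8B+12n)/(\rho r)$. By (1.2), $u$ is ambiguous with probability at most $\delta$.

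Next,

$$E_{a^u}(z^u)-E_{a^u}(z^{\rm in})\le\rho\sum_{k<u}\big(x(z^{\rm in})-x(z^k)\big)^T\xi^{k+1}.$$

The right-hand side has second moment at most $4n\rho^2M\le\delta^2\kappa^2$. It exceeds $\kappa$ with probability at most $\delta$.

It remains to compare the two experiments. Given $u$ and the $\xi^k$, they differ only by a translation of the law of $a^0$ by $\rho\sum_{k\le u}\xi^k$. Their total variation distance is therefore at most $\mathbb E\|\rho\sum_{k\le u}\xi^k\|_1/w\le n\zeta/w\le\delta$. □

Conditions (1.2) hold if $\rho\le\delta r\zeta^2/(16B+24n)$ and $M$ is the largest power of two with $\rho^2M\le\zeta^2$. Hence $1/\rho$ and $M$ can be taken polynomial in $n$, $B$, $1/r$, $1/\kappa$ and $1/\delta$.

## 2. The Elastic Approach

We measure infeasibility by the $\ell_1$ distance from $s$ to the complementarity set,

$$\theta(s)=\sum_{\text{pairs}}\big(s_i^-+s_{i'}^-+\min\{s_i^+,s_{i'}^+\}\big).$$

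For a penalty parameter $\nu\ge1$, the penalty function is

$$\Phi_{a,b}(x)=f(x)-a^Tx+\nu\,\theta(s(x)). \tag{2.1}$$

It is the minimum over all selections $H$ of the convex functions

$$\Phi_H(x)=f(x)-a^Tx+\nu\sum_is_i(x)^-+\nu\sum_{i\in H}s_i(x)^+.$$

Put $K=L+n+2p\nu L$, so that $K\ge4$. The function (2.1) is $K$-Lipschitz in $(a,b)$, and it is $K$-Lipschitz in $x$ when $\|a\|\le1$.

Coulibaly and Orban (2009) penalize products instead. With $C$ kept as a constraint, their merit function is

$$f(x)-a^Tx+\nu'\sum_is_i(x)^-+\nu'\sum_{\text{pairs}}|s_i(x)s_{i'}(x)|. \tag{2.2}$$

We first record what a local minimizer of (2.1) provides.

**Theorem 2.1.** *Let Assumption 1.1 hold and let $\|a\|\le1$. For almost every $b$, each local minimizer $x^*$ of $\Phi_{a,b}$ has the following properties.*

1. *For all $y\in C$ near $x^*$,*
$$\theta(s(y))\ge\theta(s(x^*))-\frac{L+n}{\nu}\|y-x^*\|. \tag{2.3}$$
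2. *If $x^*$ is feasible, it is a strongly stationary local solution of (1.1), with $\|\lambda\|\le\nu$.*
3. *If $x^*$ is feasible and every nonzero $s_i(x^*)$ is at least $2\eta$, where $0<\eta\le1$, then $x^*$ is a local minimizer of (2.2) for all $\nu'\ge\nu/\eta$.*

*Proof.* The first claim holds because $f(x)-a^Tx$ is $(L+n)$-Lipschitz. A feasible local minimizer is a local solution because $\theta$ vanishes on the feasible set.

Let $V_H(b)=\min_C\Phi_H$. These finitely many functions are Lipschitz, and the gradient of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every $b$, all $V_H$ are differentiable, and any two that agree at $b$ have the same gradient there. Fix such a $b$.

Let $x^*$ be feasible, and let $H$ be any selection with $s_i(x^*)=0$ for all $i\in H$. Since $\Phi_H\ge\Phi_{a,b}$, with equality at $x^*$, the point $x^*$ minimizes the convex function $\Phi_H$. By the subdifferential sum rule, it minimizes $f(x)-a^Tx-\lambda^Ts(x)$ for some $\lambda$ with

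$$\|\lambda\|\le\nu,\qquad \lambda_i\ge0\ \text{ for }i\notin H,\qquad \lambda_is_i(x^*)=0\ \text{ for all }i.$$

These conditions give $V_H(\tilde b)\ge V_H(b)+\lambda^T(\tilde b-b)$ for all $\tilde b$, so $\lambda=\nabla V_H(b)$. All such selections have the same value $V_H(b)$, and hence the same $\lambda$. Each index of a pair with $s_i(x^*)=s_{i'}(x^*)=0$ is omitted from one of them. This proves the second claim.

For the third, note that $f(x)-a^Tx\ge f(x^*)-a^Tx^*+\lambda^Ts(x)$ on $C$. If both members of a pair vanish at $x^*$, then $\lambda_is_i(x)\ge-\nu s_i(x)^-$ for each of them. Otherwise, say $s_{i'}(x^*)\ge2\eta$. Then $\lambda_{i'}=0$, and $\lambda_is_i(x)\ge-(\nu/\eta)|s_i(x)s_{i'}(x)|$ near $x^*$. □

The algorithm works with smoothed branch functions. For $\mu>0$, let

$$\varphi(t)=\min\Big\{\nu e+\frac{w^2}{2\mu}\ \Big|\ t\le w+e,\ e\ge0\Big\},$$

where $e$ is an elastic variable. This function is convex and differentiable, and it vanishes for $t\le0$. It satisfies

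$$\varphi'(t)=\min\{t^+/\mu,\nu\},\qquad \nu t^+-\mu\nu^2/2\le\varphi(t)\le\nu t^+.$$

Our convex subproblems are

$$\underset{x\in C}{\text{minimize}}\ \Psi_H(x)=f(x)-a^Tx+\sum_i\varphi(-s_i(x))+\sum_{i\in H}\varphi(s_i(x)). \tag{2.4}$$

Note that

$$\Phi_H-p\mu\nu^2\le\Psi_H\le\Phi_H. \tag{2.5}$$

**Definition 2.1.** *Let $\eta,r,\mu>0$ and $\omega=\mu\eta^2/16$. We call $(H,x)$ stable at $(a,b)$ if $x$ minimizes $\Psi_H$ and*

$$\min_C\Psi_{\tilde H}\ge\Psi_H(x)-\omega\quad\text{for each }\tilde H\text{ obtained from }H\text{ by one switch}, \tag{2.6a}$$

$$\Psi_H(y)>\Psi_H(x)+\omega\quad\text{for all }y\in C\text{ with }\|y-x\|\ge r. \tag{2.6b}$$

Stability involves only $p+1$ of the $2^p$ branches. The next result shows that it still produces exact local minimizers for a whole family of translated data.

**Theorem 2.2.** *Let Assumption 1.1 hold, and suppose that*

$$\mu\le\eta,\qquad 2\eta\le\tau\le\tfrac14,\qquad r\le\frac{\eta^4}{400p\nu^3L}.$$

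*Let $(H,x)$ be stable at $(a,b)$. There are disjoint index sets $S_0$ and $T'$ with the following property. For all $t_i\in[2\eta,\tau]$ and every $(\tilde a,\tilde b)$ within distance $\mu/K$ of*

$$\Big(a-\sum_{i\in S_0}t_i\nabla F_i,\ \ b-\sum_{i\in T'}t_ie_i\Big), \tag{2.7}$$

*the function $\Phi_{\tilde a,\tilde b}$ has a local minimizer within distance $\eta$ of $x$.*

*Proof.* Define

$$\lambda_i=\begin{cases}\varphi'(-s_i(x))-\varphi'(s_i(x)),&i\in H,\\ \varphi'(-s_i(x)),&i\notin H.\end{cases}$$

Since $\varphi$ is differentiable, $x$ minimizes $\ell(y)=f(y)-a^Ty-\lambda^Ts(y)$. Let

$$T=\{i\in H\mid s_i(x)\ge\mu\eta\},\qquad S=H\setminus T,\qquad S_0=\{i\in S\mid\lambda_i<\eta\}.$$

Let $T'$ and $S'$ be the sets of partners of $T$ and $S$. For $i\in S_0$ we have $|\lambda_i|<\eta$ and $|s_i(x)|<\mu\eta$.

*Step 1: the constraints in $T'$ are inactive at $x$.* Let $i\in T$. Switching $i$ replaces $\varphi(s_i)$ by $\varphi(s_{i'})$, so (2.6a) gives

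$$\varphi(s_{i'}(x))\ge\varphi(s_i(x))-\omega\ge\mu\eta^2/2-\omega\ge\mu\eta^2/8.$$

Hence $s_{i'}(x)\ge\mu\eta/2$, and $\varphi'\ge\eta/2$ to the right of $s_{i'}(x)$. The first inequality then yields

$$s_{i'}(x)\ge s_i(x)-\mu\eta/8. \tag{2.8}$$

Also $\lambda_{i'}=0$. Delete these constraints by setting

$$D(y)=\Psi_H(y)-\sum_{i\in T'}\varphi(-s_i(y)).$$

The function $D$ is convex and agrees with $\Psi_H$ near $x$. Thus $x$ minimizes $D$.

*Step 2: $D(y)>D(x)+\omega$ whenever $\|y-x\|\ge r$.* Suppose this fails at $y$. Then $D\le D(x)+\omega$ on the segment from $x$ to $y$. By (2.6b), some constraint in $T'$ is negative at $y$. Let $z$ be the first point of the segment at which one of them vanishes, say $s_{i'}(z)=0$ with $i\in T$. Then $\Psi_H(z)=D(z)$.

Switching $i$ lowers the value at $z$ by $\varphi(s_i(z))$. By (2.6a), $\varphi(s_i(z))\le2\omega=\mu\eta^2/8$, that is, $s_i(z)\le\mu\eta/2$.

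On the other hand, $x$ still minimizes $D$ when the term $\varphi(s_i(\cdot))$ is replaced by its linearization at $x$. Therefore

$$D(z)-D(x)\ge\int_{s_i(z)}^{s_i(x)}\big(\varphi'(s_i(x))-\varphi'(v)\big)\,dv\ge\int_{\mu\eta/2}^{\mu\eta}(\eta-v/\mu)\,dv=2\omega,$$

which is a contradiction.

Put $R=\eta/(2L)$, so that $R/r\ge200p\nu^3/\eta^3$. By convexity,

$$D(y)-D(x)\ge(R/r)\,\omega\qquad\text{for }y\in C,\ \|y-x\|=R. \tag{2.9}$$

*Step 3: passage to the unsmoothed penalty.* Let $a^*$ be the first component of (2.7), and define

$$\underline\Phi(y)=f(y)-a^{*T}y+\nu\sum_{i\in T}|s_i(y)|+\nu\sum_{i\in S\cup S'}s_i(y)^-.$$

Put $\lambda_i^*=\lambda_i+t_i$ for $i\in S_0$, and $\lambda_i^*=\lambda_i$ otherwise. For $i\notin T'$, introduce

$$\begin{aligned}
\psi_i^\mu(v)&=\varphi(-v)+[i\in H]\,\varphi(v)+\lambda_iv,\\
\psi_i(v)&=\nu v^-+[i\in H]\,\nu v^++\lambda_iv,\\
\psi_i^*(v)&=\nu v^-+[i\in T]\,\nu v^++\lambda_i^*v,
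\end{aligned}$$

where a bracket equals one if its condition holds and zero otherwise. With sums over $i\notin T'$,

$$D=\ell+\sum\psi_i^\mu(s_i),\qquad \underline\Phi=\ell+\sum\psi_i^*(s_i)+\text{constant}.$$

We need three estimates.

First, $\psi_i\ge0$ and $\psi_i-\mu\nu^2/2\le\psi_i^\mu\le\psi_i$. The function $\psi_i^\mu$ is minimized at $s_i(x)$ and vanishes at zero. Hence

$$-\mu\nu^2/2\le\psi_i^\mu(s_i(x))\le0,\qquad\psi_i(s_i(x))\le\mu\nu^2/2.$$

Second, $\psi_i^*\ge(\eta/2\nu)\,\psi_i$. For $i\in T\cup S'$ the functions $\psi_i^*$ and $\psi_i$ coincide. For $i\in S$,

$$\psi_i(v)=(\nu-\lambda_i)v^-+(\nu+\lambda_i)v^+,\qquad\psi_i^*(v)=(\nu-\lambda_i^*)v^-+\lambda_i^*v^+.$$

Both coefficients of $\psi_i$ are at most $2\nu$. Moreover $\lambda_i^*\ge\eta$, and either $\lambda_i^*=\lambda_i$ or $\nu-\lambda_i^*\ge\nu-\eta-\tau\ge\eta$.

Third, $\psi_i^*(s_i(x))\le\mu\nu^2$. For $i\in S_0$ this follows from $|s_i(x)|<\mu\eta$. For the other indices, $\psi_i^*\le\psi_i$.

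Combining these estimates with $\ell(y)\ge\ell(x)$, we obtain

$$\begin{aligned}
\underline\Phi(y)-\underline\Phi(x)&\ge\frac{\eta}{2\nu}\Big(\ell(y)-\ell(x)+\sum\psi_i^\mu(s_i(y))\Big)-2p\mu\nu^2\\
&\ge\frac{\eta}{2\nu}\big(D(y)-D(x)\big)-3p\mu\nu^2.
\end{aligned}\tag{2.10}$$

*Step 4: a local minimizer of the deleted problem.* Write $\tilde s=F-\tilde b$. Let $\Phi^\circ$ be $\Phi_{\tilde a,\tilde b}$ with the infeasibility of each pair $\{i,i'\}$, $i\in T$, replaced by $|\tilde s_i|$. The remaining pairs keep their nonconvex terms.

The function $\Phi^\circ$ does not involve $\tilde b_i$ for $i\in T'$. The displacement of size $\mu/K$ changes it by at most $\mu$. Hence $\Phi^\circ\ge\underline\Phi-\mu$ on $C$. Since $s_i(x)<\mu\eta$ for $i\in S$, we also have $\Phi^\circ(x)\le\underline\Phi(x)+p\mu\nu^2+\mu$.

For $y\in C$ with $\|y-x\|=R$, (2.9) and (2.10) now give

$$\Phi^\circ(y)-\Phi^\circ(x)\ge\frac{\eta}{2\nu}\cdot\frac{200p\nu^3}{\eta^3}\cdot\frac{\mu\eta^2}{16}-6p\mu\nu^2=\tfrac14p\mu\nu^2>0.$$

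The minimum of $\Phi^\circ$ over $\{y\in C\mid\|y-x\|\le R\}$ is therefore attained at a point $x^*$ with $\|x^*-x\|<R$. This point is a local minimizer of $\Phi^\circ$.

*Step 5: restoring the deleted constraints.* Each $F_i$ changes by at most $LR=\eta/2$ between $x$ and $x^*$. For $i\in T$, (2.8) and $t_{i'}\ge2\eta$ give

$$\tilde s_{i'}(x^*)-\tilde s_i(x^*)^+\ge2\eta-\eta-\mu\eta/8-2\mu/K>0.$$

Near $x^*$, the infeasibility of this pair is thus exactly $|\tilde s_i|$. So $\Phi_{\tilde a,\tilde b}=\Phi^\circ$ near $x^*$, and $x^*$ is a local minimizer of $\Phi_{\tilde a,\tilde b}$. □

## 3. Randomized Framework

The method has an inner and an outer iteration. The inner iteration computes stable pairs. The outer iteration finds a point close to the stable pairs of most instances in a small cell around $(a,b)$.

Given $\delta,\epsilon\in(0,1/2]$, put $\delta_0=\delta/8$ and $d=n+2p$. Choose the parameters below in the order listed. Each of $\epsilon_0,\rho_{\rm out},h,\tau,\eta,r,\rho_{\rm in},\mu,g$ is the largest number of the form $\sigma2^{-j}$, $j\in\mathbb N$, that meets its condition. The two walks are specified as in the remark after Lemma 1.2, with $B=2K$ and with $\delta_0$ in place of $\delta$.

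| Parameter | Condition |
|---|---|
| $\epsilon_0$ | $\epsilon_0\le\epsilon/(4K)$ |
| $(\rho_{\rm out},M_{\rm out})$ | Lemma 1.2 with $r=\kappa=\epsilon_0$ |
| $h$ | $h\le\rho_{\rm out}\epsilon_0/(16K)$ |
| $\tau$ | $\tau\le h/(16dpL)$ |
| $\eta$ | $\eta\le\delta_0\tau/(16p)$ |
| $r$ | $r\le\eta^4/(400p\nu^3L)$ |
| $(\rho_{\rm in},M_{\rm in})$ | Lemma 1.2 with this $r$ and $\kappa=h$ |
| $\mu$ | $\mu\le\min\{\eta,\ \rho_{\rm in}r/4,\ h/(p\nu^2)\}$ |
| $g$ | $g\le\mu/K$ |

The reciprocals of these numbers, as well as $M_{\rm in}$ and $M_{\rm out}$, are bounded by a polynomial in

$$P=\max\{n,\ p,\ L,\ \nu,\ 1/\sigma,\ 1/\delta,\ 1/\epsilon\}.$$

The hypotheses of Theorem 2.2 hold, and $g$ divides $h$, $\rho_{\rm in}$ and $\rho_{\rm out}$.

Tile $\mathbb R^d$ by *cells* of side $h$, so that $[-\sigma,\sigma]^d$ is a union of cells. Divide each cell into cubes of side $g$, whose centers we call *mesh points*.

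---

**Algorithm 3.1** Inner Iteration

**Step 0.** A mesh point $(a,b)$ and $x^{\rm in}\in C$ are given. Form $H$ by taking from each pair an index with the smaller value of $s_i(x^{\rm in})$. Draw a $(\rho_{\rm in},M_{\rm in})$-walk $a^0,\dots,a^u$ ending at $a$.

**Step 1.** For $k=0,\dots,u$, do the following with the data $(a^k,b)$. Solve (2.4). As long as some switch lowers the optimal value of (2.4) by more than $\omega$, perform such a switch.

**Step 2.** Return the final selection $H$ and a minimizer $x$ of $\Psi_H$.

---

**Lemma 3.1.** *Fix $x^{\rm in}\in C$ and a cell in $[-\sigma,\sigma]^d$, and let $(a,b)$ be a uniformly random mesh point of that cell. With probability at least $1-3\delta_0$, the output $(H,x)$ of Algorithm 3.1 is stable at $(a,b)$ and satisfies*

$$\Phi_{a,b}(x)\le\Phi_{a,b}(x^{\rm in})+2h.$$

*Proof.* Condition on $b$. Take as states the pairs $(H,y)$, with position $y$ and with $E_a(H,y)=\Psi_H(y)$. Their costs lie in $[-2K,2K]$. Let $N^k$ consist of all states whose selection is the one in use at the end of pass $k$. Step 1 first minimizes over this set for the new tilt and then only lowers the value. It is therefore a descent rule.

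Condition (2.6a) holds by construction. Since $\omega\le\rho_{\rm in}r/4$, the second conclusion of Lemma 1.2 gives (2.6b). For the initial selection $H^{\rm in}$ we have $\Phi_{H^{\rm in}}(x^{\rm in})=\Phi_{a,b}(x^{\rm in})$. The first conclusion of Lemma 1.2 and (2.5) then give

$$\Phi_{a,b}(x)\le\Psi_H(x)+p\mu\nu^2\le\Psi_{H^{\rm in}}(x^{\rm in})+2h\le\Phi_{a,b}(x^{\rm in})+2h.\qquad\square$$

---

**Algorithm 3.2** Outer Iteration

**Step 0.** The data $(a,b)$ and a point $x^0\in C$ are given. Let $Q$ be the cell containing $(a,b)$, and draw a mesh point $(\bar a,\bar b)$ of $Q$ uniformly. Draw a $(\rho_{\rm out},M_{\rm out})$-walk $a^0,\dots,a^u$ ending at $\bar a$.

**Step 1.** For $k=0,\dots,u-1$, draw uniformly a mesh point of the cell containing $(a^k,\bar b)$. Run Algorithm 3.1 on it from $x^k$, and call the resulting point $y^k$. Let $x^{k+1}$ be whichever of $x^k$ and $y^k$ has the smaller value of $\Phi_{a^{k+1},\bar b}$.

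**Step 2.** Return $\hat x=x^u$.

---

Algorithm 3.2 uses $(a,b)$ only through $Q$. Conditionally on everything it computes, $(a,b)$ is still uniform on $Q$. This is what will allow us to apply Lemma 1.1.

## 4. Global Convergence

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold. Let $\nu\ge1$, $\delta,\epsilon\in(0,1/2]$ and $x^0\in C$ be fixed before $(a,b)$ is drawn. Algorithm 3.2 solves at most $P^{O(1)}$ convex problems (2.4). With probability at least $1-\delta$ over $(a,b)$ and the choices of the algorithm, $\Phi_{a,b}$ has a local minimizer $x^*$ such that*

$$\|x^*-\hat x\|\le\epsilon,\qquad\Phi_{a,b}(x^*)\le\Phi_{a,b}(x^0)+\epsilon, \tag{4.1}$$

*and one of the following holds.*

1. *The point $x^*$ is a strongly stationary local solution of (1.1), with multipliers bounded by $\nu$. It is a local minimizer of (2.2) for all $\nu'\ge\nu/\eta$, and $\nu/\eta\le P^{O(1)}$.*
2. *The point $x^*$ is infeasible, satisfies (2.3), and has*
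$$\theta(s(x^*))\le\theta(s(x^0))+(2L+2n+1)/\nu.$$

*Proof.* Every tilt that occurs has norm at most $P^{O(1)}$, so the values of (2.4) lie in an interval of length $P^{O(1)}$. Each switch lowers the value by more than $\omega$. Each pass of Algorithm 3.1 thus makes $P^{O(1)}$ switches, and looking for a switch takes $p$ subproblems. There are at most $M_{\rm in}M_{\rm out}$ passes in all. This proves the bound on the work.

*Step 1: most of $Q$ has a stable pair near $\hat x$.* For the analysis, carry out the sampling of Step 1 of Algorithm 3.2 once more, at $k=u$. This draws a uniform mesh point $q$ of $Q$ and produces a point $y^u$.

Given $\bar b$, the outer iteration is a descent rule whose states are the points of $C$, with $E_a=\Phi_{a,\bar b}$ and $N^k=\{x^k,y^k\}$. The vector $\bar a$ is uniform on the mesh of $[-\sigma,\sigma]^n$. By Lemmas 1.2 and 3.1, all their conclusions hold with probability at least $1-6\delta_0$. On that event,

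$$\Phi_{\bar a,\bar b}(\hat x)\le\Phi_{\bar a,\bar b}(x^0)+\epsilon_0, \tag{4.2}$$

and $y^u$ belongs to a stable pair at $q$. Moreover, since $q$ and $(\bar a,\bar b)$ are within distance $h$,

$$\Phi_{\bar a,\bar b}(y^u)-\Phi_{\bar a,\bar b}(\hat x)\le2h+2Kh\le\rho_{\rm out}\epsilon_0/4.$$

The second conclusion of Lemma 1.2 then gives $\|y^u-\hat x\|<\epsilon_0$.

Let $Y=(Q,\bar a,\bar b,\hat x)$. If (4.2) holds, let $G$ be the union of the closed mesh cubes of $Q$ whose center has a stable pair $(H,x)$ with $\|x-\hat x\|\le\epsilon_0$. Otherwise let $G$ be empty. The set $G$ is determined by $Y$, and given $Y$ the point $q$ is uniform on the mesh of $Q$. Therefore

$$\mathbb E\,\frac{\operatorname{vol}G}{\operatorname{vol}Q}\ge1-6\delta_0. \tag{4.3}$$

*Step 2: most of $G$ has an exact local minimizer near $\hat x$.* Fix $Y$. We apply Lemma 1.1 with $\alpha=2\eta$ and the $4p$ directions $(-\nabla F_i,0)$ and $(0,-e_i)$. For each mesh cube of $G$, choose one stable pair as above. Assign the cube to $G_I$, where $I$ consists of the directions that Theorem 2.2 associates with this pair in (2.7).

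Every point of the cube is within $\mu/K$ of its center. By Theorem 2.2, the penalty function at every point of $G'$ has a local minimizer within $\epsilon_0+\eta\le2\epsilon_0$ of $\hat x$. By Lemma 1.1,

$$\operatorname{vol}(G\setminus G')\le(16p\eta/\tau)\operatorname{vol}Q\le\delta_0\operatorname{vol}Q.$$

*Step 3: the inactive constraints can be given a margin.* For $I\subseteq\{1,\dots,2p\}$, let $\tilde G_I$ be the set of data in $Q$ whose penalty function has a local minimizer $x^*$ with

$$\|x^*-\hat x\|\le2\epsilon_0,\qquad I=\{i\mid s_i(x^*)^+>s_{i'}(x^*)^+\}.$$

These sets are $\sigma$-compact, because being a minimizer on an open ball of given radius is a closed condition. Their union contains $G\cap G'$.

Lowering $b_i$ for $i\in I$ leaves the penalty function unchanged near $x^*$. Apply Lemma 1.1 to the sets $\tilde G_I$, with $\alpha=2\eta$ and the directions $(0,-e_i)$. After discarding a further volume of at most $\delta_0\operatorname{vol}Q$, every remaining point of $G\cap G'$ has a local minimizer $x^*$ within $2\epsilon_0$ of $\hat x$ such that

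$$|s_i(x^*)^+-s_{i'}(x^*)^+|\notin(0,2\eta)\quad\text{for every pair}. \tag{4.4}$$

*Step 4: conclusion.* Given $Y$, the true data $(a,b)$ are uniform on $Q$. By (4.3) and Steps 2 and 3, with probability at least $1-8\delta_0=1-\delta$, inequality (4.2) holds and $\Phi_{a,b}$ has a local minimizer $x^*$ that satisfies (4.4) and $\|x^*-\hat x\|\le2\epsilon_0\le\epsilon$. The Lipschitz bounds and (4.2) give

$$\Phi_{a,b}(x^*)\le\Phi_{a,b}(x^0)+\epsilon_0+2Kh+2K\epsilon_0\le\Phi_{a,b}(x^0)+\epsilon,$$

which completes (4.1).

Theorem 2.1 applies with probability one. If $x^*$ is feasible, (4.4) says that every nonzero $s_i(x^*)$ is at least $2\eta$, and the first outcome follows. Otherwise (2.3) holds, and the bound on $\theta$ follows from (4.1) and $|f(x)-a^Tx|\le L+n$. □

Some provision for the second outcome is necessary, since (1.1) may be infeasible. It can be ruled out by conditions on the infeasibility measure alone.

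**Corollary 4.1.** *In Theorem 4.1, the point $x^*$ is a strongly stationary local solution of (1.1) in each of the following cases.*

1. *There are $\gamma,\theta_0>0$ such that, for all $\|b\|\le\sigma$, each $x\in C$ with $0<\theta(s(x))\le\theta_0$ is a limit of points $y\in C\setminus\{x\}$ with $\theta(s(y))\le\theta(s(x))-\gamma\|y-x\|$. In addition, $\nu>(L+n)/\gamma$, and $\theta(s(x^0))+(2L+2n+1)/\nu\le\theta_0$ for all such $b$.*
2. *We have $C=C_0\times[-1,1]^{2p}$, the map $F$ returns the last $2p$ coordinates, and $\nu>L+n$.*

*Proof.* In the first case, the second outcome would contradict (2.3). In the second case, suppose a pair is violated. If one of its slacks is negative, increase it. Otherwise decrease the smaller slack. For small steps this stays in $C$ and lowers $\theta$ at unit rate, which again contradicts (2.3). □

In the second case $f$ is an arbitrary convex Lipschitz function. It may contain $\ell_1$ penalties for any convex constraints that couple the variables.

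## 5. Implementation and Complexity

We report no numerical experiments. For polyhedral data, the bound on the number of subproblems gives a bound on the running time.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, suppose that $C$ is a polytope given by linear inequalities, that $f$ is linear or convex quadratic, and that the unperturbed data, $x^0$, $\sigma$ and $\nu$ are rational. Then Algorithm 3.2 runs on a randomized Turing machine in time polynomial in $P$ and the input length.*

*Proof.* The algorithm needs only the cell containing $(a,b)$. All parameters and mesh points are rationals of polynomial length, and all random choices are uniform on sets whose size is a power of two.

With the variables $w$ and $e$ that define $\varphi$, problem (2.4) is a convex quadratic program. It can be solved exactly in polynomial time (Kozlov et al., 1980). Its data depend only on $H$ and a mesh point, so the lengths of the numbers do not accumulate. □

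The perturbation cannot be dispensed with.

**Theorem 5.2.** *It is NP-hard to find a point within distance $1/3$ of a local minimizer of $\Phi_{0,0}$, even when $f$ is linear, $C$ is a polytope, $L=1$ and $\nu\le5$.*

*Proof.* Take a formula in $p$ Boolean variables with three distinct literals in each clause. Introduce a scalar $t$ and one variable $x_i$ for each of the $2p$ literals, and pair opposite literals. Let $C$ be defined by

$$0\le t\le1,\qquad x\ge0,\qquad x_i+x_{i'}=t,\qquad\sum_{i\in c}x_i\ge t\ \text{ for each clause }c.$$

With $f=-t$ and $F=x$, the function $\Phi_{0,0}=-t+\nu\sum_{\text{pairs}}\min\{x_i,x_{i'}\}$ is positively homogeneous.

On the slice $t=1$, the value of $\theta$ at any of its local minimizers is the optimal value of a linear program $\min\sum_{i\in H}x_i$. Cramer's rule provides an integer $N$ of polynomial length that exceeds the denominators of all these values. Set $\nu=4+1/N$, so that $1/\nu$ is not among them.

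A local minimizer of $\Phi_{0,0}$ with $0<t<1$ has value zero by homogeneity. It would scale to a local minimizer of $\theta$ on the slice with value $1/\nu$, which is impossible. Hence every local minimizer has $t\in\{0,1\}$.

If the formula is satisfiable, the origin is not a local minimizer, so all local minimizers have $t=1$. Conversely, a local minimizer with $t=1$ has nonpositive value, and so $\theta<1/4$. Every clause has a literal of value at least $1/3$, which must then be the larger member of its pair. Rounding gives a satisfying assignment. An approximation of $t$ to within $1/3$ therefore decides satisfiability. □

## 6. Discussion

For convex data and affine complementarity constraints, a small random perturbation makes the approximation of local minimizers tractable in the sense of Theorem 4.1. The exponentially many branches at a nearly degenerate point are never enumerated. Those that belong to pairs in $S$ are controlled together by one convex lower bound. Those that belong to pairs in $T$ are removed by deletion, and Lemma 1.1 shows that the deletion is harmless for most instances.

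The result has limits. The work is polynomial in $1/\epsilon$ and not in $\log(1/\epsilon)$. The margin $\eta$ is smaller than the accuracy $\epsilon$, so the method neither identifies the active set of $x^*$ nor computes $x^*$ exactly. The guarantee is probabilistic and comes with no certificate for an individual instance. It concerns the perturbed problem, which is unavoidable in view of Theorem 5.2 unless NP-hard problems admit efficient randomized algorithms. The exponent of the polynomial is large, and we have not tried to reduce it.

Convexity is used in (2.9) and (2.10), where growth of a smoothed function on a very small ball is extended to a much larger one. The affine form of $F$ also ensures that the directions in (2.7) do not depend on $x$, as Lemma 1.1 requires. We do not know whether exact local minimizers can be approximated in smoothed polynomial time when $f$ is nonconvex or $F$ is nonlinear.

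## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

M. Anitescu, P. Tseng, and S. J. Wright. Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. *Mathematical Programming*, 110:337–371, 2007.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM Journal on Optimization*, 28(2):1867–1891, 2018.

D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

Z. Coulibaly and D. Orban. An $\ell_1$ elastic interior-point methods for mathematical programs with complementarity constraints. Cahier du GERAD G-2009-74, 2009.

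L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *Proceedings of the 26th Conference on Learning Theory*, 2013.

J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 126:315–350, 2011.

M. Fukushima and P. Tseng. An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints. *SIAM Journal on Optimization*, 12(3):724–739, 2002.

P. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. In *Special Functions, Partial Differential Equations, and Harmonic Analysis*. Springer, 2014.

F. Harder. A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. *Journal of Nonsmooth Analysis and Optimization*, 2, 2021. arXiv:2011.04474.

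Z. Hu, X. Liu, S. Zeng, and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888, 2026.

X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Mathematical Programming*, 199:1365–1415, 2023.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.

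O. A. Prokopyev and T. K. Ralphs. On the complexity of finding locally optimal solutions in bilevel linear optimization. Technical report, 2024.

H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.

S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 26(4):851–863, 2001.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4(4):425–430, 1979.
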